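# Sharp Limits on the Fidelity of Synthetic Data after Pearson Correlation Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A Procrustes correction gives a synthetic dataset the Pearson correlation matrix of the original data with the least possible change. We ask by what factor a correction can increase the 2-Wasserstein distance to the original data. We consider methods that see the original data only through their means, standard deviations and correlations, and that must reproduce these exactly. We assume at least two features and nonsingular correlation matrices.

The worst-case factor of the Procrustes correction is exactly $2$, and no deterministic method that keeps the number of records does better. The best factor over all methods, in root mean square, is exactly $\sqrt2$. To reach it, it is necessary and sufficient to allow a change of $\sqrt{6\sqrt3-9}\approx1.18$ times the minimal one. We determine the whole trade-off between these extremes, and its dependence on a spectral lower bound for the synthetic covariance. Each point is attained by a random affine map, computed from a semidefinite program whose size does not depend on the number of records.

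## 1 Introduction

Synthetic data are released as a substitute for original data, so their value depends on how well they resemble those data. When a generator distorts the correlations, its output can be repaired afterwards, for example by least-squares approximation [2] or by resampling [3]. Ounissi, Jävergård, Zeghina and Muntean [1] identified the repair that changes the data least. Given original data $O$ and synthetic data $S$, they use the Orthogonal Procrustes problem to find the table $\hat S$ closest to $S$ with the correlation matrix of $O$ and with prescribed means and standard deviations.

Their optimality theorem and their error bound both compare $\hat S$ with $S$. Their t-SNE study explicitly sets aside the question of whether $\hat S$ is nearer to $O$. The admissible tables do not form a convex set, so projecting onto them can move the data away from $O$. The triangle inequality only shows that the distance at most doubles.

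This leads to the following question: how far can that guarantee be improved, and how much additional change does the improvement cost? We answer it for the 2-Wasserstein distance $W$, when there are at least two features, the covariance matrices are nonsingular, and the prescribed means and standard deviations are those of $O$. Suppose that a method knows only these statistics and the correlations of $O$, and that its output $\tilde S$ always satisfies

$$
\mathbb E\,W(\tilde S,S)^2\le\beta\,W(\hat S,S)^2,\qquad \mathbb E\,W(\tilde S,O)^2\le c\,W(S,O)^2. \tag{1}
$$

Theorem 1 shows that $c\ge2$, and that for $2\le c\le4$ the least possible $\beta$ is

$$
\Big(\frac{1+t}{1-t}\Big)^2(1-ct),\qquad\text{where } t=2-\sqrt{5-4/c}.
$$

The Procrustes correction is the endpoint $(\beta,c)=(1,4)$. The other endpoint is $(6\sqrt3-9,\,2)$. The theorem also gives the exact region under the condition $\operatorname{Cov}(S)\succeq s^2\operatorname{Cov}(O)$, for $0\le s<1$. The distance factors $2$ and $\sqrt2$ then become $2/(1+s)$ and $\sqrt{2/(1+s^2)}$.

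The lower bound allows randomized and nonlinear methods with any number of output records. It holds even when $S$ already has the correct means and standard deviations, so it applies to Algorithm 1 of [1] as stated. If the number of features is unrestricted, it also holds for uncorrelated original data. The matching upper bound comes from a minimax argument that reduces an arbitrary compact constraint set to two points on a line. For this reason, the same curve governs rank correlations with prescribed marginals (Proposition 3).

Several earlier results are closely related. The matrix formula for $\hat S$ and its optimality in $W$ are classical [4]. For an identity target covariance and a fixed order of the rows, the upper bound $2/(1+s)$ is a case of the perturbation bounds for polar factors in [5, 6]. Blau and Michaeli [7] observed that posterior sampling doubles the minimum mean squared error, and we use their observation in Lemma 4. Freirich, Michaeli and Meir [8] determined the resulting distortion–perception curve. Those two results are Bayesian: they assume a known joint law of the truth and the observation, whereas (1) must hold for every compatible $O$. Minimax arguments that control the distances from one point to a whole set also appear in terminal embeddings [9]. If the moment equalities are replaced by domination in the convex order, the Wasserstein projection is nonexpansive [10] and no trade-off arises. To our knowledge, neither the optimal factor for correlation matching nor the trade-off curve was previously known.

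## 2 Background

We first fix the notation and the class of methods, and recall the minimax theorem.

A dataset is a matrix $A\in\mathbb R^{p\times m}$ whose rows $A^k$ are records. We write $\bar A$ for its centering, $\operatorname{Cov}(A)=\frac1p\bar A^T\bar A$, and $\mathbf 1$ for the vector of ones. For matrices or columns with $p$ rows, we use the *normalized* Frobenius inner product $\langle A,B\rangle=\frac1p\operatorname{tr}(A^TB)$ and its norm $\|\cdot\|$. The Euclidean norm of a record is $|\cdot|$. The usual operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

A coupling of $A\in\mathbb R^{p\times m}$ and $B\in\mathbb R^{n\times m}$ is a nonnegative $p\times n$ matrix $\pi$ with row sums $1/p$ and column sums $1/n$. Set

$$
\operatorname{cost}_\pi(A,B)=\sum_{k,l}\pi_{kl}|A^k-B^l|^2,\qquad W(A,B)^2=\min_\pi\operatorname{cost}_\pi(A,B).
$$

The function $W$ satisfies the triangle inequality. If $n=p$, Birkhoff's theorem gives $W(A,B)=\min_P\|A-PB\|$, where $P$ ranges over permutation matrices.

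Prescribing means, standard deviations and correlations amounts to prescribing a mean vector $\mu$ and a covariance matrix $\Sigma$. A dataset with these moments, and with any number of rows, is called *admissible*. An *input* is a triple $(S,\mu,\Sigma)$ with $S\in\mathbb R^{p\times m}$, where $\Sigma$ and $\Sigma_S=\operatorname{Cov}(S)$ are positive definite. These are the rank assumptions of [1], and they imply $p>m$. The *Procrustes correction* $\hat S$ is the unique admissible $p$-row dataset minimizing $\|\hat S-S\|$ [1, Theorem 1].

For $0\le s<1$, an input has *level* $s$ if $\Sigma_S\succeq s^2\Sigma$. Every input has level $0$. When the standard deviations of $S$ and $O$ agree, the condition reads $\operatorname{Corr}(S)\succeq s^2\operatorname{Corr}(O)$.

A *post-processor* assigns to each input a possibly random admissible dataset $\tilde S$. It has no further access to $O$, since otherwise it could simply return $O$. It has *guarantee* $(\beta,c)$ on a class of inputs, where $\beta,c\ge0$, if (1) holds for every input in the class and every admissible $O$.

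By translation, we take $\mu=0$. For admissible $O$ we then have

$$
W(S,O)^2=|\operatorname{Mean}(S)|^2+W(\bar S,O)^2,
$$

and $S$ and $\bar S$ have the same Procrustes correction. A guarantee with $\beta,c\ge1$ for $\bar S$ therefore implies the same guarantee for $S$. We assume from now on that $S$ is centered, and set

$$
\mathcal F=\{Y\in\mathbb R^{p\times m}:\bar Y=Y,\ \operatorname{Cov}(Y)=\Sigma\},\qquad
\mathcal K=\{Z\in\mathbb R^{p\times m}:\bar Z=Z,\ \operatorname{Cov}(Z)\preceq\Sigma\}.
$$

We use the following case of Sion's theorem [11].

**Proposition 1 (Minimax theorem).** *Let $\mathcal G$ be a compact metric space, let $\mathcal P$ be the set of its Borel probability measures, and let $\mathcal Q\subset\mathcal P$ be nonempty, convex and weakly closed. For every continuous $f:\mathcal G\times\mathcal G\to\mathbb R$,*

$$
\min_{\rho\in\mathcal Q}\max_{\nu\in\mathcal P}\iint f\,d\rho\,d\nu=\max_{\nu\in\mathcal P}\min_{\rho\in\mathcal Q}\iint f\,d\rho\,d\nu .
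$$

## 3 Methodology

We begin with two lemmas that put standard facts about covariance constraints in the form we need. The first quantifies the uniqueness of $\hat S$.

**Lemma 1.** *Let $J=(\Sigma^{1/2}\Sigma_S\Sigma^{1/2})^{1/2}$ and $H=\Sigma^{-1/2}J\Sigma^{-1/2}$. Then $\hat S=SH^{-1}$. If the input has level $s$, then*

$$
\|Y-S\|^2\ge\|\hat S-S\|^2+s\|Y-\hat S\|^2\qquad\text{for all }Y\in\mathcal F .
$$

*Proof.* The matrix $H$ is positive definite and $H\Sigma H=\Sigma_S$, so $Y_0=SH^{-1}$ belongs to $\mathcal F$. Every $Y\in\mathcal F$ has $\|Y\|^2=\operatorname{tr}\Sigma$ and $\langle YH,Y\rangle=\operatorname{tr}(H\Sigma)$. Hence

$$
\|Y-S\|^2-\|Y_0-S\|^2=2\langle Y_0-Y,Y_0H\rangle=\langle(Y-Y_0)H,Y-Y_0\rangle .
$$

This proves $Y_0=\hat S$. At level $s$ we have $J^2\succeq s^2\Sigma^2$. The square root is operator monotone, so $J\succeq s\Sigma$ and $H\succeq sI$. ∎

The second lemma transfers bounds in the Frobenius norm to original data of any size.

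**Lemma 2.**

*(a) The set $\mathcal K$ is exactly the set of expectations of random elements of $\mathcal F$.*

*(b) Let $O$ be admissible with $n$ rows, and let $\pi$ be a $p\times n$ coupling. There is a random $Y\in\mathcal F$ such that $\operatorname{cost}_\pi(A,O)=\mathbb E\|A-Y\|^2$ for all $A\in\mathbb R^{p\times m}$. In particular, $W(\hat S,S)=\|\hat S-S\|$.*

*Proof.* (a) A centered $Z$ lies in $\mathcal K$ if and only if $\|Z\Sigma^{-1/2}\|_{\rm op}\le\sqrt p$. Thus $\mathcal K$ is convex and compact, and it contains $\mathcal F$. Conversely, for $Z\in\mathcal K$ take a reduced singular value decomposition (SVD)

$$
Z\Sigma^{-1/2}=\sqrt p\,U\operatorname{diag}(g_i)V^T,\qquad 0\le g_i\le1 .
$$

Since $p>m$, all $m$ columns of $U$ can be chosen orthogonal to $\mathbf 1$. Replacing each $g_i$ by a random sign with mean $g_i$ gives a random element of $\mathcal F$ with expectation $Z$.

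(b) The matrix $Z=p\,\pi O$ is centered, and its rows are averages of rows of $O$. By Jensen's inequality, for $u\in\mathbb R^m$,

$$
\|Zu\|^2\le\sum_{k,l}\pi_{kl}(O^lu)^2=u^T\Sigma u .
$$

So $Z\in\mathcal K$, and there is a random $Y\in\mathcal F$ with expectation $Z$. Both sides of the claimed identity equal $\|A\|^2+\operatorname{tr}\Sigma-2\langle A,Z\rangle$. Taking $A=S$, $O=\hat S$ and $\pi$ optimal gives $W(\hat S,S)\ge\|\hat S-S\|$. The reverse inequality is immediate. ∎

We now turn to a model problem. Suppose that the only admissible points are $+1$ and $-1$, the input is $t\in[0,1)$, and the output is $-1$ with probability $q$. The requirements (1) become

$$
4q\le c(1-t)^2,\qquad 4(1-q)\le c(1+t)^2,\qquad (1-t)^2+4tq\le\beta(1-t)^2. \tag{2}
$$

For $c>1$, define

$$
q_c(t)=\max\Big\{0,\,1-\frac{c(1+t)^2}{4}\Big\},\qquad g_c(t)=\Big(\frac{1+t}{1-t}\Big)^2(1-ct),
$$

$$
\beta_s(c)=\max\Big\{1,\ \sup_{s\le t<1}g_c(t)\Big\}.
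$$

The region of interest is

$$
c\ge\frac{2}{1+s^2}\qquad\text{and}\qquad\beta\ge\beta_s(c). \tag{3}
$$

**Lemma 3.** *If (2) has a solution $q\in[0,1]$ for every $t\in(s,1)$, then (3) holds. Conversely, if (3) holds and $t\in[s,1)$, then $q=q_c(t)$ solves (2) and $q\le1/2$.*

*Proof.* Expanding the definitions gives

$$
g_c(t)=1+\frac{t\,(4-c(1+t)^2)}{(1-t)^2},\qquad\text{so}\qquad 1+\frac{4t\,q_c(t)}{(1-t)^2}=\max\{1,g_c(t)\}. \tag{4}
$$

The first two inequalities in (2) add up to $c\ge2/(1+t^2)$. The second gives $q\ge q_c(t)$, and the third then gives $\beta\ge\max\{1,g_c(t)\}$. These bounds extend to $t=s$ by continuity, which proves (3).

Conversely, (3) gives $c(1+t^2)\ge2$. This implies $q_c(t)\le1/2$ and the first inequality in (2). The second holds by the definition of $q_c$, and the third follows from (4). ∎

The next lemma is the main step. It shows that no compact constraint set is harder than the model problem.

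**Lemma 4.** *Let $\mathcal G$ be a compact subset of a Euclidean space, let $x$ be a point, and let $y_0\in\mathcal G$. Put $d=\|x-y_0\|$, and suppose that for some $0\le s<1$,*

$$
\|y-x\|^2\ge d^2+s\|y-y_0\|^2\qquad\text{for all }y\in\mathcal G. \tag{5}
$$

*If (3) holds, there is a random $\tilde y\in\mathcal G$ such that*

$$
\mathbb E\|\tilde y-x\|^2\le\beta d^2,\qquad \mathbb E\|\tilde y-y\|^2\le c\|x-y\|^2\quad\text{for all }y\in\mathcal G .
$$

*Proof.* Note that $c>1$. If $d=0$, take $\tilde y=y_0$. Assume $d>0$, and let $\mathcal Q$ be the set of laws that satisfy the first conclusion. It is convex and weakly closed, and contains the point mass at $y_0$.

Apply Proposition 1 to $f(z,y)=\|z-y\|^2-c\|x-y\|^2$. It suffices to fix a random $y\in\mathcal G$ and find an independent $z$, with law in $\mathcal Q$, such that $\mathbb E\|z-y\|^2\le c\,\mathbb E\|x-y\|^2$. Set

$$
\Delta=\mathbb E\|y-x\|^2,\qquad \Delta_0=\mathbb E\|y-y_0\|^2 .
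$$

If $\Delta_0\le\Delta$, take $z=y_0$. Otherwise, averaging (5) shows that $t=(\Delta-d^2)/\Delta_0$ lies in $[s,1)$. By homogeneity, we may choose the unit of length so that $d=1-t$. Write $\Delta_0=4w$, with $w>0$. Then

$$
\Delta=(1-t)^2+4tw=(1-w)(1-t)^2+w(1+t)^2. \tag{6}
$$

Let $h=\mathbb E(y-y_0)$. Expanding $\Delta$ around $y_0$ gives

$$
2\langle h,x-y_0\rangle=\Delta_0+d^2-\Delta=4wd,
$$

so $\|h\|\ge2w$ by the Cauchy–Schwarz inequality. An independent copy $y'$ of $y$ therefore satisfies

$$
\mathbb E\|y'-y\|^2=2(\Delta_0-\|h\|^2)\le8w(1-w). \tag{7}
$$

In particular, $w\le1$.

Put $q=q_c(t)$ and $q'=\min\{q,w\}$. Using an independent coin, let $z=y'$ with probability $q'/w$, and let $z=y_0$ otherwise. By (6) and Lemma 3,

$$
\mathbb E\|z-x\|^2=(1-t)^2+4tq'\le\beta d^2,
$$

so the law of $z$ belongs to $\mathcal Q$. By (7),

$$
\mathbb E\|z-y\|^2\le8q'(1-w)+4(w-q')=4w+4q'(1-2w).
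$$

If $q'<q$, then $w<q\le1/2$. Replacing $q'$ by $q$ therefore never decreases the last expression. Using (2) and (6), we conclude that

$$
\mathbb E\|z-y\|^2\le4q(1-w)+4(1-q)w\le c\Delta. \qquad ∎
$$

For the lower bound, we must realize the model problem by datasets. The difficulty is that a post-processor may split, reorder or replace records, and that $W$ uses the best available coupling. We attach a sign to each record and separate the records widely, so that these freedoms give no advantage in the limit.

Let $m\ge2$, let $p>m$ be even, and let $L\ge1$. Put $e=\mathbf 1/\sqrt m\in\mathbb R^m$, and choose:

- a vector $b\in\{-1,1\}^p$ whose entries sum to zero;
- a matrix $V\in\mathbb R^{m\times(m-1)}$ with $V^TV=I$ and $V^Te=0$;
- a matrix $U\in\mathbb R^{p\times(m-1)}$ with $U^TU=I$ and $U^T\mathbf 1=U^Tb=0$, whose first column has distinct entries.

Such a $U$ exists. Indeed, $\{\mathbf 1,b\}^\perp$ has dimension $p-2\ge m-1$, and since $p\ge4$, it lies in no hyperplane $\{u_k=u_l\}$ with $k\ne l$.

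Let $A=L\sqrt p\,UV^T$ and $a=\|A\|=L\sqrt{m-1}$. Let $D>0$ be the least distance between two rows of $A$. For $-1\le t\le1$, define

$$
S_t=\gamma_tA+t\,be^T,\qquad \gamma_t=\sqrt{1+(1-t^2)/a^2},\qquad O_\pm=S_{\pm1}.
$$

These datasets are centered, and

$$
\operatorname{Cov}(S_t)=\gamma_t^2L^2(I-ee^T)+t^2ee^T .
$$

Every diagonal entry equals $(a^2+1)/m$, independently of $t$. We take $\Sigma=\operatorname{Cov}(O_+)=\operatorname{Cov}(O_-)$. For $s<t<1$, the input $(S_t,0,\Sigma)$ has level $s$, and $S_t$ has the prescribed means and standard deviations.

Put $\eta=8/D+1/(2a)$. We have $\eta\to0$ in each of two regimes.

- **Regime I.** The parameter $L$ tends to infinity and everything else is fixed.
- **Regime II.** We take $L=1$ and $p=m+1$, and let $m\to\infty$ through odd values. Here $\Sigma=I$ and $AA^T=pI-\mathbf 1\mathbf 1^T-bb^T$, so $D^2\ge2p-4$.

**Lemma 5.** *For $-1\le t\le1$ we have $\|S_t-O_\pm\|\le1\mp t+\eta$. Moreover, for every admissible $Y$, with any number of rows, there is $q(Y)\in[0,1]$ such that*

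$$
W(Y,S_t)^2\ge(1-t)^2+4t\,q(Y)-4\eta\qquad\text{for all }t\in[-1,1]. \tag{8}
$$

*Proof.* Let $R_t=A+t\,be^T$. Then $\|S_t-R_t\|=(\gamma_t-1)a\le1/(2a)$ and $\|R_t-O_\pm\|=1\mp t$. This proves the first assertion.

Write each record of $Y$ as $z=z^\perp+v(z)e^T$, with $z^\perp e=0$. Let $k(z)$ be the smallest index of a row of $A$ nearest to $z^\perp$. We claim that, for every $k$,

$$
|v(z)-tb_{k(z)}|\le(1+4/D)\,|z-R_t^k|. \tag{9}
$$

Since $Ae=0$, we always have $|v(z)-tb_k|\le|z-R_t^k|$. This settles $k=k(z)$. For other $k$, we have $|z-R_t^k|\ge|z^\perp-A^k|\ge D/2$, while replacing $b_k$ by $b_{k(z)}$ adds at most $2$. This proves (9).

Let $\alpha$ be the average of $v(z)b_{k(z)}$ over the records of $Y$. The average of $v(z)^2$ is $e^T\Sigma e=1$, so $|\alpha|\le1$. Set $q(Y)=(1-\alpha)/2$. The root mean square $\phi$ of the left side of (9) satisfies

$$
\phi^2=1+t^2-2t\alpha=(1-t)^2+4t\,q(Y)\le4 .
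$$

Squaring (9) and averaging over an optimal coupling gives $\phi\le(1+4/D)W(Y,R_t)$. Hence $W(Y,R_t)\ge\phi-8/D$, and so $W(Y,S_t)\ge\max\{0,\phi-\eta\}$. Since $\phi\le2$, this implies (8). ∎

We can now characterize all possible guarantees.

**Theorem 1.** *Let $m\ge2$ and $0\le s<1$. There is a post-processor with guarantee $(\beta,c)$ on all inputs of level $s$ with $m$ features if and only if*

$$
c\ge\frac2{1+s^2}\qquad\text{and}\qquad\beta\ge\beta_s(c).
$$

*Moreover:*

*(i) Each such pair is achieved by a randomized post-processor that returns $p$ records, and by a deterministic one that returns $2p$ records.*

*(ii) The conditions remain necessary if $S$ is required to have the prescribed means and standard deviations. They remain necessary under the further restriction $\Sigma=I$, provided the guarantee is required for all $m$.*

*Proof.* Assume (3). By Lemma 1, we may apply Lemma 4 with $\mathcal G=\mathcal F$, $x=S$ and $y_0=\hat S$. We obtain a random $\tilde S\in\mathcal F$ such that

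$$
\mathbb E\|\tilde S-S\|^2\le\beta\|\hat S-S\|^2,\qquad\mathbb E\|\tilde S-Y\|^2\le c\|S-Y\|^2\quad\text{for all }Y\in\mathcal F. \tag{10}
$$

The first inequality in (1) follows because $W(\hat S,S)=\|\hat S-S\|$.

For the second, let $O$ be admissible and let $\pi$ be an optimal coupling of $S$ and $O$. Take $Y$ as in Lemma 2(b), independent of $\tilde S$. Then

$$
\mathbb E\,W(\tilde S,O)^2\le\mathbb E\operatorname{cost}_\pi(\tilde S,O)=\mathbb E\|\tilde S-Y\|^2\le c\,\mathbb E\|S-Y\|^2=c\,W(S,O)^2 .
$$

We remove the randomness by using antithetic pairs. Let $Z=\mathbb E\tilde S\in\mathcal K$, and choose $N\in\mathbb R^{p\times m}$ with $\frac1pN^TN=\Sigma-\operatorname{Cov}(Z)$. The $2p$ records $Z^k\pm N^k$ form an admissible dataset. Given a coupling $\pi$ of $Z$ with any dataset $B$, split the $k$-th row of $\pi$ equally between $Z^k+N^k$ and $Z^k-N^k$. The resulting cost is

$$
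\operatorname{cost}_\pi(Z,B)+\|N\|^2=\operatorname{cost}_\pi(Z,B)+\mathbb E\|\tilde S-Z\|^2=\mathbb E\operatorname{cost}_\pi(\tilde S,B).
$$

Both bounds above used couplings that do not depend on $\tilde S$. They therefore hold for this deterministic output. This proves sufficiency and (i).

For necessity, fix $t\in(s,1)$ and let $\tilde S$ be the output on $(S_t,0,\Sigma)$. Put $\bar q=\mathbb E\,q(\tilde S)$. Both $O_+$ and $O_-$ are admissible, and $W(\hat S_t,S_t)\le\|O_+-S_t\|$. Applying (8) with the parameters $1$, $-1$ and $t$, and then using (1), gives

$$
\begin{aligned}
4\bar q-4\eta&\le c(1-t+\eta)^2,\\
4(1-\bar q)-4\eta&\le c(1+t+\eta)^2,\\
(1-t)^2+4t\bar q-4\eta&\le\beta(1-t+\eta)^2 .
\end{aligned}
$$

In either regime, pass to a subsequence along which $\bar q$ converges. The limit solves (2), so Lemma 3 gives (3). Regime I proves necessity for each fixed $m$, and Regime II proves it for $\Sigma=I$. ∎

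**Remark 1.** The boundary of the region is explicit. By (4), $\beta_s(c)=1$ exactly when $c\ge4/(1+s)^2$. Also,

$$
g_c'(t)=\frac{c(1+t)}{(1-t)^3}\Big(t^2-4t+\frac4c-1\Big).
$$

Consequently,

$$
\beta_s(c)=g_c\Big(\max\big\{s,\ 2-\sqrt{5-4/c}\,\big\}\Big)\qquad\text{for }\ \frac2{1+s^2}\le c\le\frac4{(1+s)^2}.
$$

In particular, $\beta_0(2)=g_2(2-\sqrt3)=6\sqrt3-9$.

Part (i) of the theorem uses either randomness or additional records. The next result shows that deterministic methods that keep the number of records cannot improve on [1], however much change they are allowed.

**Proposition 2.** *Let $m\ge2$ and $0\le s<1$. The Procrustes correction has guarantee $(1,4/(1+s)^2)$ on inputs of level $s$.*

*Conversely, fix an even $p>m$. Suppose that a deterministic post-processor returns $p$ records and has guarantee $(\beta,c)$ on the $p$-row inputs of level $s$. Then $c\ge4/(1+s)^2$. This holds even if $S$ is required to have the prescribed means and standard deviations.*

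*Proof.* The pair $(1,4/(1+s)^2)$ satisfies (3). For $\beta=1$, the first inequality in (10) forces $\tilde S=\hat S$ almost surely. The proof of Theorem 1 therefore gives the first assertion.

For the converse, fix $t\in(s,1)$, work in Regime I, and let $Y$ be the output on $S_t$. The guarantee keeps $W(Y,O_+)$ bounded as $L\to\infty$. After reordering the rows of $Y$, we may thus assume that $\|Y-A\|$ is bounded.

The column $v=Ye$ is centered and has $\|v\|=1$. Since $V^TY^Tv=pV^T\Sigma e=0$, we have

$$
L\sqrt p\,U^Tv=V^TA^Tv=-V^T(Y-A)^Tv .
$$

The right side is bounded, so $U^Tv\to0$. Let $v'$ be $v-UU^Tv$ rescaled so that $\|v'\|=1$. Then $\|v'-v\|\to0$. The dataset $O=A-v'e^T$ is admissible, and $W(S_t,O)\le1+t+\eta$.

For a permutation matrix $P\ne I$, we have

$$
\|Y-PO\|\ge D/\sqrt p-\|Y-A\|-1\longrightarrow\infty .
$$

For $P=I$, we have $\|Y-O\|\ge\|(Y-O)e\|=\|v+v'\|\to2$. Hence $\liminf W(Y,O)\ge2$, and the guarantee gives $4\le c(1+t)^2$. Finally, let $t\downarrow s$. ∎

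The authors of [1] propose extending post-processing to rank correlations and other statistics. Since Lemma 4 does not use the form of the constraint, the curve $\beta_0$ applies there as well.

**Proposition 3.** *Let $\mathcal G\subset\mathbb R^{p\times m}$ be nonempty, compact and closed under row permutations. Take $\mathcal G$ as the set of admissible datasets, allow every $S\in\mathbb R^{p\times m}$ as an input, and let $\hat S$ be a closest element of $\mathcal G$. Every pair with $c\ge2$ and $\beta\ge\beta_0(c)$ is the guarantee of a randomized post-processor.*

*If $\mathcal G$ is finite and contains two datasets that are not row permutations of each other, no other pair is possible.*

*Proof.* Condition (5) holds with $s=0$. The first assertion follows from Lemma 4 and the formula $W(A,B)=\min_P\|A-PB\|$.

For the second, choose $O_\pm\in\mathcal G$ at the least positive distance $W$. Reorder the rows and choose the unit of length so that $\|O_+-O_-\|=W(O_+,O_-)=2$. For $0<t<1$, let

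$$
S=\tfrac{1+t}2\,O_++\tfrac{1-t}2\,O_- .
$$

Then $W(S,O_\pm)\le1\mp t$ and $W(\hat S,S)\le1-t$.

Let $q$ be the probability that $W(\tilde S,O_+)>0$. On this event $W(\tilde S,O_+)\ge2$, and hence $W(\tilde S,S)\ge1+t$. On its complement $W(\tilde S,O_-)=2$, and hence $W(\tilde S,S)\ge1-t$. Thus (1) implies (2), and Lemma 3 applies. ∎

For example, the tables with prescribed values in each column and a prescribed Spearman or Kendall matrix form a finite set. Unless these data determine the table up to row order, the trade-off is exactly the one found for Pearson correlation at level $0$.

We return to the Pearson setting and replace the minimax argument by a computation.

> **Algorithm 1. Correlation post-processing with a fidelity guarantee**
>
> **Input:** $(S,\mu,\Sigma)$ of level $s$, and $c\ge2/(1+s^2)$.
>
> 1. Compute $J$ and $H$ as in Lemma 1, and set $Q=\bar SH^{-1}\Sigma^{-1/2}$.
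> 2. Maximize $\operatorname{tr}(G^TJ)$ over $G\in\mathbb R^{m\times m}$, subject to
> $$\|G\|_{\rm op}\le1,\qquad 2\|cJ-G\Sigma\|_*\le c\operatorname{tr}\Sigma_S+(c-2)\operatorname{tr}\Sigma .$$
> 3. Compute an SVD $G=U_G\operatorname{diag}(g_i)V_G^T$, and draw signs $\xi_i$ with $\mathbb E\xi_i=g_i$.
> 4. Return $\tilde S=Q\,U_G\operatorname{diag}(\xi_i)V_G^T\,\Sigma^{1/2}+\mathbf 1\mu^T$.

**Proposition 4.** *On inputs of level $s$, and for $c\ge2/(1+s^2)$, the program in Step 2 is feasible and Algorithm 1 has guarantee $(\beta_s(c),c)$.*

*Proof.* As before, let $\mu=0$ and let $S$ be centered. We have $Q^TQ=pI$ and $S\Sigma^{1/2}=QJ$. For a random $\tilde S\in\mathcal F$ with expectation $Z$,

$$
\mathbb E\|\tilde S-S\|^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma_S-2\langle Z,S\rangle .
$$

The second condition in (10) is equivalent to

$$
2\max_{Y\in\mathcal F}\langle cS-Z,Y\rangle\le c\operatorname{tr}\Sigma_S+(c-2)\operatorname{tr}\Sigma .
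$$

By Lemma 2(a) and the duality of the operator and nuclear norms, this maximum equals $p^{-1/2}\|(cS-Z)\Sigma^{1/2}\|_*$.

Project the columns of $Z$ orthogonally onto the column space of $Q$, which is that of $S$. This keeps $Z$ in $\mathcal K$, preserves $\langle Z,S\rangle$, and does not increase the nuclear norm above. We may therefore restrict to $Z=QG\Sigma^{1/2}$ with $\|G\|_{\rm op}\le1$. For such $Z$, we have $\langle Z,S\rangle=\operatorname{tr}(G^TJ)$, and the maximum equals $\|cJ-G\Sigma\|_*$.

The random element in (10), with $\beta=\beta_s(c)$, thus provides a feasible $G$, and an optimal $G$ does at least as well. Steps 3 and 4 produce an element of $\mathcal F$ with expectation $QG\Sigma^{1/2}$. It satisfies (10), and hence (1). ∎

**Remark 2.** If $\Sigma$ and $\Sigma_S$ commute, no optimization is needed. Let $f_i$ be common orthonormal eigenvectors, with $Hf_i=t_if_i$. It suffices to reverse the sign of the component $\hat Sf_i$ with probability $q_c(t_i)$.

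Indeed, the squared norms in (10) split over $i$. In each component, the second inequality is affine in the cosine between $Yf_i$ and $\hat Sf_i$, so it need only be checked at the values $\pm1$. The resulting conditions are (2). They hold by Lemma 3 when $t_i<1$, and with $q=0$ when $t_i\ge1$.

## 4 Numerical Illustration

The values in this section are computed directly from the formulas above.

### 4.1 A Dataset with Four Records

Consider

$$
O=\begin{bmatrix}-71&-43\\-5&-33\\33&5\\43&71\end{bmatrix},\qquad
S=\begin{bmatrix}-59&-61\\-21&-19\\19&21\\61&59\end{bmatrix},\qquad
\hat S=\begin{bmatrix}-43&-71\\-33&-5\\5&33\\71&43\end{bmatrix}.
$$

Every column has mean $0$ and variance $2001$. The correlation is $1999/2001$ in $S$, and $1609/2001$ in both $O$ and $\hat S$. We have $S=\hat SH$, where $H$ has eigenvalue $20/19$ on $(1,1)^T$ and $1/14$ on $(1,-1)^T$. By the proof of Lemma 1, $\hat S$ is the Procrustes correction.

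For each pair of these tables, the displayed order matches every row with its nearest row. Hence

$$
W(S,O)^2=460,\qquad W(\hat S,O)^2=1568,\qquad W(\hat S,S)^2=348 .
$$

The correction restores the correlation but multiplies the distance to $O$ by about $1.85$.

For $c=2$, Remark 2 exchanges the columns of $\hat S$ with probability $167/392$. The expected squared distance to $O$ is then $900\le2\cdot460$. Had the original data been $\hat S$, it would be $668\le2\cdot348$.

### 4.2 The Trade-off Curve

Table 1 lists optimal pairs for $s=0$. The curve is flat at the Procrustes endpoint, so the first improvements cost very little.

| $c$ | $4$ | $3.5$ | $3$ | $2.5$ | $2$ |
|---|---|---|---|---|---|
| Factor on the distance to $O$, $\sqrt c$ | 2.000 | 1.871 | 1.732 | 1.581 | 1.414 |
| Factor on the change to $S$, $\sqrt{\beta_0(c)}$ | 1.000 | 1.005 | 1.023 | 1.070 | 1.180 |

*Table 1. Optimal worst-case factors, in root mean square.*

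## 5 Practical Considerations

### 5.1 Computational Complexity

Steps 1, 3 and 4 of Algorithm 1 take $\mathcal O(pm^2)$ operations, the same order as the implementation in [1]. Step 2 is a semidefinite program with matrix blocks of order $\mathcal O(m)$, independently of $p$. An inexact solution of this program affects only the distance guarantees, since Step 4 returns an admissible dataset for any choice of orthogonal factors and signs. Proposition 3 is an existence statement and makes no claim about efficiency.

### 5.2 Limitations

The results concern the worst case, and we do not claim that Algorithm 1 is better on every dataset. If $O$ happens to equal $\hat S$, the Procrustes correction has no error at all. For the randomized method, the moments match in every draw, but the distance bounds hold only in expectation. The version with $2p$ records meets them deterministically.

The upper bounds assume that the prescribed means and standard deviations are those of $O$. If different values are prescribed, the bounds refer to the copy of $O$ shifted and rescaled to those values. As in [1], the output depends on the units of the features and may leave their natural ranges.

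## 6 Conclusion

We determined how far the Procrustes correction can be improved when worst-case Wasserstein distance to the original data is also taken into account. For nonsingular data with at least two features, matched to the original means and covariance, its factor $2$ is optimal among deterministic methods that keep the number of records. Randomization, or doubling the number of records, lowers the factor to $\sqrt2$, and no method with the same information can go further. Theorem 1 gives the exact price of every intermediate guarantee.

Two questions remain: whether the trade-off can be attained efficiently for rank correlations, and how much of the worst-case improvement appears for generators used in practice.
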